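# WHEN DOES DISCRETIZING THE PROXIES WORK? A SHARP DICHOTOMY FOR GAUSSIAN PROXIES OF A BOUNDED CONFOUNDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For discrete variables, two proxies of a hidden confounder identify a causal effect through a matrix inversion. For continuous variables, one may bin the proxies and hope that smoothness removes the resulting bias. We determine when it does, for proxies $Z=f(U)+\text{noise}$ and $W=g(U)+\text{noise}$. The noise is Gaussian, the links are smooth with nonvanishing derivatives, and $U$ has a density bounded above and below on a compact interval. Under a mild condition on the cut points, the answer depends only on the links.

If $f$ is an affine function of $g$, the formula with $K$ bins converges to the causal effect, with no bridge function and no smoothness of the outcome or treatment mechanism. With binary treatment and outcome, its sample version attains the minimax rate over Hölder classes. If $f$ is not affine in $g$, then for bins chosen independently of those two mechanisms the formula diverges exponentially in $K$, for almost every pair of $C^\infty$ mechanisms. The same dichotomy holds for the population versions of the Tikhonov and Gaussian-kernel proximal estimators.

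## 1 INTRODUCTION

Proxy variables make it possible to adjust for a confounder that was never measured. In the discrete case the adjustment is linear algebra on probability tables (Kuroki & Pearl, 2014; Miao et al., 2018). Liu et al. (2023, 2024) proposed carrying this algebra to continuous data by discretization. They showed that Total Variation (TV) smoothness, which holds in many Additive Noise Models (ANMs), makes the error within each bin small.

The discrete method then inverts a matrix that grows with the number of bins and becomes ill-conditioned, so small errors within bins need not stay small. The standard continuous theory assumes instead that a *bridge function* exists. For Gaussian proxies this assumption forces a mechanism to extend to an entire function. Neither approach tells us *what proximal methods converge to when the mechanisms are merely smooth*.

**Example 1.1.** Let health status $U\in[-1,1]$ confound a binary treatment $X$ and a binary outcome $Y$, with $U$ uniform among the treated. Two vital signs are recorded, $W=U+\varepsilon$ and $Z=2U+\varepsilon'$, with independent Gaussian errors. Cut each into $K$ bins at its quantiles among the treated, and apply the discrete formula for $pr(Y=1\mid do(X=1))$. By Thm. 4.5, the bias is $O(K^{-2})$ whenever the outcome probability and the inverse propensity are Lipschitz in $U$.

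Now replace $2U$ by $\tanh U$. There are then positive $C^\infty$ mechanisms, with no effect of $X$ on $Y$, for which the computed "probability" exceeds $e^{cK}$ in absolute value for all large $K$. This happens with infinite data, and the true effect is still identified.

Our contributions, all within the Gaussian ANM of Asm. 3.1, are the following.

1. We show that binned, Tikhonov and Gaussian-kernel methods are convex combinations of one family of interpolation formulas.
2. We prove that these methods are valid for all smooth mechanisms if and only if the two links are affinely related. Otherwise they almost always diverge.
3. In the affine case with binary $X,Y$, we show that of order $\log n/\log\log n$ bins give the minimax rate.

## 2 RELATED WORKS

**Proximal causal inference.** Miao et al. (2018) identify effects through an outcome bridge, and Cui et al. (2024) through a treatment bridge. The guarantees for Tikhonov and kernel estimators (Darolles et al., 2011; Mastouri et al., 2021) assume that the relevant integral equation is solvable. So does the test of Wu et al. (2025) under its null. Without bridges, Ghassami et al. (2023) obtain bounds, and Vollmer et al. (2026) obtain identification from a known proxy mechanism. **Here** we analyze the usual estimators when no bridge need exist and the proxy mechanisms are not supplied to them.

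**Discretization error.** Ou & Nabi (2026) and Liu (2026) study the bias from binning observed variables, where no inverse problem arises. The closest work is Liu et al. (2023, 2024), which bins in order to test $X\perp\!\!\!\perp Y\mid U$. In numerical analysis, discretized inverse problems are known to fail in examples (Seidman, 1980). Our divergence result is a relative of the Runge phenomenon and of the instability theorem of Platte et al. (2011). **The new point** is an exact criterion in terms of the causal model.

**Tools.** Writing least squares as an average of interpolants goes back to Jacobi (see Ben-Tal & Teboulle, 1990), and the ridge version is known from determinantal sampling (Dereziński & Mahoney, 2021). Lem. 4.3 resembles the flat limit of kernel interpolation (Driscoll & Fornberg, 2002), although our kernel is fixed and the number of nodes grows. The lower bound in Thm. 4.8 uses moment matching, as in Wu & Yang (2020).

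## 3 PRELIMINARY

**Problem setup.** We observe a treatment $X$, an integrable outcome $Y$ and proxies $Z,W$ of a hidden confounder $U$. As usual, $W\perp\!\!\!\perp(Z,X)\mid U$ and $Z\perp\!\!\!\perp Y\mid(U,X)$. Fix a treatment value $x$. Let $\mu$ be the density of $U$ given $X=x$, and put
$$m(u):=E[Y\mid u,x],\qquad r(u):=pr(u)/\mu(u).$$
For discrete $X$, $r$ is proportional to the inverse propensity. The target is
$$\theta:=E[Y\mid do(x)]=\int m\,r\,\mu\,du .$$

**Assumption 3.1** (Gaussian ANM). $U$ takes values in $[-1,1]$, where $\mu$ is bounded away from $0$ and $\infty$, and $m,r\in L^2$. Given $U=u$ and $X=x$, we have $Z\sim\mathcal N(f(u),\sigma_Z^2)$ and $W\sim\mathcal N(g(u),\sigma_W^2)$, with $\sigma_Z,\sigma_W>0$. The links $f,g\in C^\infty[-1,1]$ have nonvanishing derivatives.

After rescaling the proxies, we take $\sigma_Z=\sigma_W=1$ and $f',g'>0$.

The effect is identified throughout this model. Since $U$ is bounded, the noise variances can be read from the growth of the moment generating functions. Deconvolution then gives $m$ as a function of $f(U)$, $r$ as a function of $g(U)$, and the joint law of $(f(U),g(U))$ given $x$.

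**Notations.** $\phi$ is the standard normal density and $\Delta(\lambda):=\prod_{i<j}(\lambda_j-\lambda_i)$. $\mathcal P_L$ is the space of polynomials of degree at most $L-1$, and $\mathcal P_L(g):=\{p\circ g:p\in\mathcal P_L\}$. $C^\beta$ is the Hölder class, with $\beta=1$ meaning Lipschitz. A quantity is $e^{-\omega(K)}$ if it is $O(e^{-MK})$ for every $M$. Constants may depend on $\mu,f,g$, the Hölder exponents, the bandwidths and the constant $B$ below.

**The discrete formula and its continuous versions.** Each rule below fits a function $h$ at the population level and returns $\theta_K:=E[h(W)]$.

- **(B) Binning.** Cut the range of $W$ into $K$ intervals, and that of $Z$ into intervals $A_1,\dots,A_I$ with $I\ge K$. Given weights $v_i>0$, minimize
$$\sum_i v_i\,E[(Y-h(W))1\{Z\in A_i\}\mid x]^2$$
over functions $h$ that are constant on bins. For $I=K$, with $\tilde Z,\tilde W$ the binned proxies, this is the formula of Miao et al. (2018):
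$$\theta_K=E[Y\mid\tilde Z,x]\,P(\tilde W\mid\tilde Z,x)^{-1}P(\tilde W).\tag{1}$$
- **(T) Tikhonov.** Minimize $E\big[E[Y-h(W)\mid Z,x]^2\mid x\big]+\alpha E[h(W)^2\mid x]$.
- **(G) Gaussian kernel.** Minimize $E[(Y-h(W))(Y'-h(W'))\kappa_Z(Z,Z')]+\alpha\|h\|_{\mathcal H}^2$. The expectation is over two independent draws given $X=x$, and $\mathcal H$ is the reproducing kernel Hilbert space of $\kappa_W$. Both kernels are Gaussian with fixed bandwidths. This is the maximum moment restriction of Mastouri et al. (2021), applied within one treatment level.

In (T) and (G), $\alpha=\alpha_K$ is any number in $[(K+1)!^{-2},K!^{-2}]$. These ranges cover $(0,1]$, so this only re-indexes the penalty.

**Assumption 3.2** (Cut points). For a fixed $B$, any collection of at most $K$ cut points of one proxy has sum of squares at most $BK$.

This covers arbitrary cut points in a fixed interval. It also covers quantile bins when $I=O(K)$.

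**Challenges for the continuous case.** An outcome bridge is a square-integrable $h$ with $m(u)=E[h(W)\mid u]$. If one exists, then $me^{g^2/2}=\int h(w)\phi(w)e^{wg}dw$ is an entire function of $g$. A treatment bridge, $r(u)=E[h(Z)\mid u,x]$, restricts $r$ in the same way. With linear links, a logistic outcome model and a probit treatment model with nonzero slopes therefore admit neither bridge.

## 4 METHODOLOGY

Sec. 4.1 traces the error to an oblique projection. Sec. 4.2 determines when this projection is stable, and Sec. 4.3 treats finite samples. Asms. 3.1 and 3.2 are in force throughout. The proofs are in the appendix.

### 4.1 LOCATING THE DISCRETIZATION ERROR

Let $q(z):=E[Y\mid z,x]\,pr(z\mid x)$. For increasing vectors of *nodes* $z,w\in\mathbb R^k$, define the pointwise version of (1):
$$\theta[z,w]:=(pr(w_j))_j^T\,\big[pr(z_i,w_j\mid x)\big]_{ij}^{-1}\,(q(z_i))_i .$$
For $k=0$ its value is $0$. Put
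$$d\nu:=e^{-(f^2+g^2)/2}\mu\,du,\qquad F:=me^{g^2/2},\qquad G:=re^{f^2/2}.$$
With inner products in $L^2(\nu)$, we have $\theta=\langle F,G\rangle$ and
$$pr(z,w\mid x)=\phi(z)\phi(w)\langle e^{zf},e^{wg}\rangle,\quad q(z)=\phi(z)\langle e^{zf},F\rangle,\quad pr(w)=\phi(w)\langle e^{wg},G\rangle .$$
Hence $\theta[z,w]=\langle R_{z,w}F,G\rangle$. Here $R_{z,w}$ is the projection onto $\mathcal E_w:=\mathrm{span}\{e^{w_jg}\}$ along the orthogonal complement of $\mathcal E_z:=\mathrm{span}\{e^{z_if}\}$. The operator $1-R_{z,w}$ vanishes on $\mathcal E_w$ and has range orthogonal to $\mathcal E_z$, so
$$|\theta[z,w]-\theta|\le(1+\|R_{z,w}\|)\,\mathrm{dist}(F,\mathcal E_w)\,\mathrm{dist}(G,\mathcal E_z).\tag{2}$$

Smoothness of the mechanisms controls the two distances in (2), but has no bearing on $\|R_{z,w}\|$. We start with a crude bound on this norm. For $\lambda\in\mathbb R^k$ let
$$N(\lambda):=\min\Big\{\Big|\sum\lambda_i\Big|+\frac1k\sum\lambda_i^2,\ \sum|\lambda_i|\Big\}.$$
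Write $N:=N(z)+N(w)$, $c_k:=\prod_{j<k}j!$ and $D_k:=\frac1{k!}\int\Delta(f(u))\Delta(g(u))\,d\nu^k(u)$.

**Lemma 4.1.** *Uniformly in $k\ge1$ and the nodes,*
$$\det[pr(z_i,w_j\mid x)]=c_k^{-2}D_k\,\Delta(z)\Delta(w)\prod_i\phi(z_i)\phi(w_i)\;e^{O(N)}>0.\tag{3}$$
*Moreover, $D_k/D_{k-1}=e^{O(k)}$ and $\|R_{z,w}\|\le e^{C(k+N)}$. The projection onto $\mathcal P_k(g)$ along $\mathcal P_k(f)^\perp$ has norm at most $e^{Ck}$.*

Positivity in (3) reduces all three rules to the pointwise formula.

**Proposition 4.2** (Averaging). *For each of (B), (T) and (G),*
$$\theta_K=\int\theta[z,w]\,d\pi_K(z,w),$$
*where $\pi_K$ is a probability measure on pairs of node vectors of a common length $k\ge0$. It is determined by the tuning choices and $pr(z,w\mid x)$. For all $M,\epsilon>0$,*
$$\int e^{M(k+N)}d\pi_K\le e^{C_MK},\qquad \pi_K\big(\max\{|k-K|,\|z\|_\infty,\|w\|_\infty\}>\epsilon K\big)=e^{-\omega(K)}.\tag{4}$$

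### 4.2 WHEN THE ERROR CAN BE CONTROLLED

A large space of exponentials turns out to depend very little on its exponents. Only their first two moments matter, and these enter through a positive weight. This is why the positions of the bins play no role in the answer.

**Lemma 4.3** (Exponentials behave like polynomials). *Let $k\to\infty$, and let $\lambda\in\mathbb R^k$ have distinct entries, with $N(\lambda)=O(k)$ and $\|\lambda\|_\infty=o(k)$. In $L^2[-1,1]$ put*
$$\mathcal E:=\mathrm{span}\{e^{\lambda_it}\},\qquad a:=\frac1k\sum\lambda_i,\qquad b:=\frac1{2k^2}\sum\lambda_i^2 .$$

1. *For fixed $\delta\in(0,1)$, every unit vector of $\mathcal P_{(1-\delta)k}$ is within $e^{-\omega(k)}$ of $\mathcal E$, and every unit vector of $\mathcal E$ is within $e^{-\omega(k)}$ of $\mathcal P_{(1+\delta)k}$.*
2. *The orthogonal projections onto $\mathcal E$ and onto $e^{at+bt^2}\mathcal P_k$ differ by $o(1)$ in norm.*

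So $W$ resolves polynomials in $g(U)$, and $Z$ resolves polynomials in $f(U)$. These spaces coincide if the links are affinely related. Otherwise they contain nearly orthogonal directions.

**Lemma 4.4** (Different scales). *Suppose $f$ is not an affine function of $g$. There are $\delta,c>0$ such that, for all large $L$, some unit vector of $\mathcal P_{(1-\delta)L}(g)$ has an orthogonal projection onto $\mathcal P_L(f)$ of $L^2(\nu)$ norm at most $e^{-cL}$.*

These two lemmas lead to the main result.

**Theorem 4.5** (Dichotomy). *Suppose Asm. 3.1 holds. Let $\theta_K$ be given by (T), by (G), or by (B) under Asm. 3.2.*

1. *If $f$ is an affine function of $g$, then $\theta_K\to\theta$ for all $m,r\in L^2$. For $\beta,\beta'>0$ and all large $K$,*
$$|\theta_K-\theta|\le C\,\|m\|_{C^\beta}\|r\|_{C^{\beta'}}\,K^{-\beta-\beta'}.$$
2. *Suppose $f$ is not an affine function of $g$, and the tuning choices do not depend on $(m,r)$. There are $c>0$ and random $C^\infty$ functions $\tilde m,\tilde r$, with a deterministic bound on each derivative and $\int\tilde r\mu=0$, that have the following property. For every $(m,r)$ and every $\eta>0$, almost surely, the rule evaluated at $(m+\eta\tilde m,\,r+\eta\tilde r)$ satisfies*
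$$|\theta_K|\ge e^{cK}\quad\text{for all large }K.$$
3. *For any links, if an outcome bridge or a treatment bridge exists, then $|\theta_K-\theta|=e^{-\omega(K)}$.*

*Remark 4.6.* Part 2 says that divergence holds for almost every smooth pair, in the sense of prevalence (Hunt et al., 1992). It allows fixed bins, and bins computed from the law of $(Z,W)$ given $x$.

The perturbed pairs come from valid causal models. Take binary $X,Y$ with $pr(X=x)=p_0$, smooth $m,r$ with $0<m<1$ and $r>p_0$, and $\eta$ small. Give $U$ the density $(r+\eta\tilde r)\mu$, and use the propensity $p_0/(r+\eta\tilde r)$. This leaves the law of $(U,Z,W)$ given $x$ unchanged. Using $m+\eta\tilde m$ at both treatment levels gives $X\perp\!\!\!\perp Y\mid U$, as in Example 1.1.

*Remark 4.7.* In the single-proxy regression of Liu et al. (2023), under their null, a continuous $X=f(U)+\text{noise}$ plays the role of $Z$. The fitted coefficients $h$ are meant to satisfy $E[h(W)\mid u]\approx pr(y\mid u)$. For Gaussian noise, (9) in the appendix shows that this holds in $L^2$ when the links are affinely related. Otherwise, for weights not depending on the outcome, part 2 shows that it fails for almost every smooth outcome mechanism. We make no claim about the level of their test.

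### 4.3 ESTIMATION WITH THE OPTIMAL RATE

Let $X,Y$ be binary, with $pr(X=x)$ bounded below, and suppose we have $n$ independent observations. For each proxy use $K-1$ equally spaced cut points spanning a fixed interval, where
$$K:=\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor .$$
Let $\hat\theta$ be (1) computed from empirical frequencies, or $0$ if it is undefined.

**Theorem 4.8** (Finite samples). *Suppose Asm. 3.1 holds.*

1. *For any links, $|\hat\theta-\theta_K|\le n^{-1/10+o(1)}$ with probability $1-O(1/n)$. In particular, $|\hat\theta|\to\infty$ in probability in the divergent models of Remark 4.6.*
2. *Suppose $f$ is affine in $g$, and let $m,r$ range over balls of a fixed radius at least $2$ in $C^\beta$ and $C^{\beta'}$. Then $\hat\theta$, truncated to $[0,1]$, has mean absolute error $O\big((\log\log n/\log n)^{\beta+\beta'}\big)$.*
3. *No estimator has a smaller order of worst-case error over these balls, even when it is known that $\mu$ is uniform and $f(u)=g(u)=u$.*

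## 5 CONCLUSION

For Gaussian proxies of a bounded scalar confounder, smoothness of the mechanisms is neither necessary nor sufficient for discretization to work. The method is valid for all smooth mechanisms exactly when the two proxies measure the confounder on the same scale, up to an affine change. Their noise levels may differ. Tikhonov and Gaussian-kernel regularization obey the same criterion.

**Limitation and future work.** The proofs use Gaussian noise and a scalar, bounded confounder, and we do not know the criterion in other settings. The divergence result holds almost everywhere and does not decide the behavior of a given parametric mechanism. Our finite-sample results cover only the square binned formula.

---

# APPENDIX

We repeatedly use Andréief's identity:
$$\det\Big[\int a_ib_j\,d\nu\Big]=\frac1{k!}\int\det[a_i(u_l)]\det[b_j(u_l)]\,d\nu^k .$$

## A LOCATING THE DISCRETIZATION ERROR

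### A.1 PROOF OF LEM. 4.1

The Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that
$$\det[e^{\lambda_it_j}]=c_k^{-1}\Delta(\lambda)\Delta(t)\,Ee^{H(O)},\qquad H(O):=\mathrm{tr}\big(\mathrm{diag}(\lambda)\,O\,\mathrm{diag}(t)\,O^*\big),$$
where $O$ is a Haar unitary matrix.

Suppose $\|t\|_\infty\le T$. Then $|H|\le T\sum|\lambda_i|$ and $|EH|\le T|\sum\lambda_i|$. Also, $H$ is $2T\|\lambda\|_2$-Lipschitz in the Hilbert–Schmidt norm. By the log-Sobolev inequality on the unitary group (Meckes & Meckes, 2013), an $\ell$-Lipschitz function $H$ satisfies $Ee^{H-EH}\le e^{C\ell^2/k}$. Together with Jensen's inequality, this gives
$$\det[e^{\lambda_it_j}]=c_k^{-1}\Delta(\lambda)\Delta(t)\,e^{O(N(\lambda))}.\tag{5}$$
Since $f$ and $g$ are increasing, $\Delta(f(u))\Delta(g(u))\ge0$. Andréief's identity and (5) now give (3).

Next let $d_z(u_1,\dots,u_k):=\det[e^{z_if(u_l)}]$, and define $d_w$ likewise with $g$. Cramer's rule and Andréief's identity give
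$$\langle R_{z,w}F,G\rangle=k\,\frac{\int\big[\int d_z(v,u)F(u)d\nu(u)\big]\big[\int d_w(v,u)G(u)d\nu(u)\big]\,d\nu^{k-1}(v)}{\int\big[\int d_z(v,u)\,d_w(v,u)\,d\nu(u)\big]\,d\nu^{k-1}(v)} .$$
Fix $v$, apply (5), and remove from both integrands the common nonnegative factor $c_k^{-2}\Delta(z)\Delta(w)\Delta(f(v))\Delta(g(v))$. What remains in the numerator is at most $e^{C(k+N)}\|F\|\|G\|$ in absolute value. Since $f',g'\ge c$, what remains in the denominator is at least
$$e^{-C(k+N)}\int_{-1}^1\prod_l(u-v_l)^2du\ \ge\ e^{-C'(k+N)} .$$
The last step holds because the monic polynomial of degree $k-1$ with least $L^2$ norm is the Legendre one, whose norm is of order $2^{-k}$. This bounds $\|R_{z,w}\|$.

The same calculation with $\Delta(f(u))$ and $\Delta(g(u))$ in place of $d_z$ and $d_w$ bounds the polynomial projection. Finally, $kD_k/D_{k-1}$ is an average over $v$ of
$$\int\prod_l(f(u)-f(v_l))(g(u)-g(v_l))\,d\nu(u)=e^{O(k)}. \qquad\square$$

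### A.2 PROOF OF PROP. 4.2

**Step 1: the representation.** Each rule minimizes $\|y-Sv\|^2+\alpha\|v\|^2$ and returns $\langle\rho,v\rangle$, for a Hilbert–Schmidt operator $S$ and vectors $y,\rho$.

- In (B), $\alpha=0$ and $S$ is the row-weighted table of bin probabilities.
- In (T), $S$ is the conditional expectation operator from $L^2(W\mid x)$ to $L^2(Z\mid x)$.
- In (G), $S=\mathcal K_Z^{1/2}\mathcal T\mathcal K_W^{1/2}$ on Lebesgue $L^2$. The operators $\mathcal K_Z,\mathcal T,\mathcal K_W$ have kernels $\kappa_Z$, $pr(z,w\mid x)$ and $\kappa_W$.

In each case, replacing $pr(z,w\mid x)$ by $p_\tau(z,w):=pr(z,w\mid x)+\tau q(z)pr(w)$ replaces $S$ by $S_\tau=S+\tau\,y\otimes\rho$. The rank-one determinant identity gives
$$\frac{\det(1+\alpha^{-1}S^*S_\tau)}{\det(1+\alpha^{-1}S^*S)}=1+\tau\theta_K,\qquad \frac{\det[p_\tau(z_i,w_j)]}{\det[p_0(z_i,w_j)]}=1+\tau\theta[z,w].$$
For (B), the first ratio is $\det(S^*S_\tau)/\det(S^*S)$ instead.

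Expand the first numerator. For (B), use the Cauchy–Binet formula and multilinearity. For (T) and (G), use the Fredholm series $\sum_k\alpha^{-k}\mathrm{tr}\,\Lambda^k(S^*S_\tau)$, where the exterior power $\Lambda^k$ of an integral operator has the determinant of the original kernel as its kernel on increasing vectors.

Write $d(z,w)$ for the determinant in (3). Comparing coefficients of $\tau$ gives the representation, with the following measures.

- **(B)** $\pi_K$ is a mixture, over choices of $K$ bins of $Z$, of the laws proportional to $d(z,w)$. Each law places one node in every chosen bin of $Z$ and one in every bin of $W$.
- **(T)** $\pi_K\propto\alpha^{-k}d(z,w)^2\big/\prod_i pr(z_i\mid x)\,pr(w_i\mid x)$.
- **(G)** $\pi_K$ is the $(z,w)$ marginal of the law proportional to
$$\alpha^{-k}\,d(z,w)\,d(z',w')\det[\kappa_Z(z_i,z_j')]\det[\kappa_W(w_i,w_j')].$$

These weights are positive, by (3) and the positivity of $\det[e^{\lambda_it_j}]$ for increasing $\lambda,t$. In particular, $S$ has full column rank in (B). Absolute convergence of the average follows from (4), proved below, and Lem. 4.1.

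**Step 2: the factor $e^{O(N)}$ can be ignored.** Fix $k$. Suppose a probability measure $\gamma$ satisfies $E_\gamma e^{MN}\le e^{C_Mk}$ for every $M$, and $\pi\propto e^{O(N)}\gamma$. The normalizing factor is $e^{O(k)}$, where the lower bound is Jensen's inequality. By Cauchy–Schwarz, $\pi$ satisfies moment bounds of the same form, and $\pi(\Omega)\le e^{O(k)}\gamma(\Omega)^{1/2}$ for every event $\Omega$.

It therefore suffices to study the laws obtained by deleting $e^{O(N)}$ from (3). For (G) we include $N(z')+N(w')$ in $N$. By Hölder's inequality, each node vector can be treated separately.

**Step 3: rule (B).** Here $k=K$, and a node vector $w$ has law proportional to $\Delta(w)\prod\phi(w_j)$ on a product of bins. By Asm. 3.2, the nodes in bounded bins have sum of squares at most $2BK$. Hence their absolute values sum to $O(K)$, and each is $O(\sqrt K)$.

Consider a node in an unbounded bin $(w_*,\infty)$, where $|w_*|\le\sqrt{BK}$. Given the other nodes, the derivative of its log-density at $s$ is at most $K/(s-w_*)-s$. This is at most $-s/2$ once $s\ge(\sqrt B+2)\sqrt K$. So the node exceeds $C\sqrt K+s$ with probability at most $Ce^{-s^2/4}$. The left unbounded bin is symmetric. Since $N(w)\le\sum|w_j|$, both parts of (4) follow, uniformly over the choice of bins.

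**Step 4: rules (T) and (G) for fixed $k$.** Each node vector has law
$$\gamma_k\propto\Delta(z)^2e^{-\sum V(z_i)}\ \text{ on }\{z_1<\dots<z_k\},\qquad V''\ge1,\quad V'(s)=a_0s+O(1),\quad a_0\ge1 .$$
For (T), $e^{-V}=\phi^2/pr(\cdot\mid x)$. Up to a constant, $V(s)=s^2/2+\log\int e^{sf-f^2/2}\mu\,du$, and the second term is convex and Lipschitz.

For (G), write $\kappa_Z(s,s')=e^{-\sigma(s-s')^2/2}$ and $\varrho:=\sigma/(1+\sigma)$. The integral $\int s'^j\kappa_Z(s,s')\phi(s')ds'$ equals $e^{-\varrho s^2/2}$ times a polynomial of degree $j$ with leading coefficient $\varrho^j/\sqrt{1+\sigma}$. By Andréief's identity, integrating out $z'$ leaves $\Delta(z)e^{-\varrho\|z\|_2^2/2}$ times a constant of size $e^{O(k^2)}$. Thus $V(s)=(1+\varrho)s^2/2$.

For a polynomial $\psi$, integration by parts under $\gamma_k$ gives
$$E\sum_i\psi(z_i)V'(z_i)=E\sum_{i,j}\frac{\psi(z_i)-\psi(z_j)}{z_i-z_j},$$
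with $\psi'(z_i)$ on the diagonal. Taking $\psi(s)=1,s,s^3$ in turn yields
$$E\sum z_i=O(k),\qquad E\sum z_i^2=O(k^2),\qquad E\sum z_i^4=O(k^3).$$
The last bound implies $E\|z\|_\infty=O(k^{3/4})$.

The negative log-density of $\gamma_k$ has Hessian at least the identity on a convex set. Hence every 1-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-s^2/2}$ (Ledoux, 2001). Apply this to $k^{-1/2}\sum z_i$, $\|z\|_2$ and $\|z\|_\infty$. For large $k$ we obtain
$$Ee^{MN(z)}\le e^{C_Mk},\qquad \gamma_k(\|z\|_\infty>\epsilon k)\le 2e^{-\epsilon^2k^2/8}.$$
The first bound extends to the finitely many remaining $k$, because $N(z)\le\sum|z_i|$.

**Step 5: the law of $k$.** The integral of $\Delta(z)^2e^{-\|z\|_2^2/2}$ over increasing $z$ is $(2\pi)^{k/2}c_k$. Since $V$ lies between two positive quadratics up to constants, the normalizing integral of $\gamma_k$ is $c_ke^{O(k^2)}$. Also $D_k=e^{O(k^2)}$ by Lem. 4.1. The unnormalized mass of length $k$ is therefore $\alpha^{-k}c_k^{-2}e^{O(k^2)}$, whose logarithm is
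$$k\log(1/\alpha)-k^2\log k+O(k^2),\qquad\text{where }\log(1/\alpha)=(2+o(1))K\log K .$$
For $k\le3K$, this equals $\{K^2-(k-K)^2+o(K^2)\}\log K$. For $k>3K$ and large $K$, it is at most $-\frac14k^2\log k$. Combining these estimates with Step 4 proves (4). $\square$

## B WHEN THE ERROR CAN BE CONTROLLED

### B.1 PROOF OF LEM. 4.3

Let $\mathcal J$ denote integration from $0$, and let $\Pi_L$ be the orthogonal projection onto $\mathcal P_L^\perp$. Let $\ell_n$ be the orthonormal Legendre polynomials. They satisfy the classical identity
$$\int(1-t^2)^j|H^{(j)}|^2dt=\sum_{n\ge j}\frac{(n+j)!}{(n-j)!}\langle H,\ell_n\rangle^2 .$$
Since $(L+j)!/(L-j)!\ge(L^2/e)^j$, it follows that
$$\|\Pi_L\mathcal J^j\|\le(2/L)^j,\qquad 0\le j\le L.\tag{6}$$

Put $Q(s):=\prod_i(1-\lambda_is/k)=\sum_jQ_js^j$. The hypotheses imply that $a,b$ are bounded and that $\sum|\lambda_i|^3=o(k^3)$. Hence $Q(s)=\exp(-as-bs^2+o(1))$ uniformly on each fixed disc. By Cauchy's estimate, for every fixed $T$ and large $k$, the $j$th Taylor coefficients of $Q$ and $1/Q$ are at most $C_TT^{-j}$ in absolute value.

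**A distance inequality.** We claim that every $H\in L^2$ satisfies
$$\mathrm{dist}(H,\mathcal E)\le\|\Pi_kQ(k\mathcal J)H\|.\tag{7}$$
Take $\psi\perp\mathcal E$ and extend it by zero to $\mathbb R$. Solve $\prod_i(\frac d{dt}+\lambda_i)\chi=\psi$ with $\chi=0$ to the left of $-1$. For $t>1$, $\chi(t)$ is a linear combination of the terms $e^{-\lambda_it}\int e^{\lambda_is}\psi(s)ds$, all of which vanish. So $\chi$ is supported in $[-1,1]$, and $\chi^{(k)}\perp\mathcal P_k$.

Because the $\lambda_i$ are real, $|\mathrm i\xi+\lambda_i|\ge|\xi|$ for real $\xi$. Plancherel's theorem gives $\|\chi^{(k)}\|\le\|\psi\|$. Integration by parts gives $\langle H,\psi\rangle=\langle Q(k\mathcal J)H,\chi^{(k)}\rangle$. Taking the supremum over unit vectors $\psi$ proves (7).

**Part 1.** If $H\in\mathcal P_{(1-\delta)k}$, the terms with $j\le\delta k$ vanish in (7). By (6), the other terms contribute at most $C_T\sum_{j>\delta k}(2/T)^j\|H\|$. Since $T$ is arbitrary, this is $e^{-\omega(k)}\|H\|$.

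If $H\in\mathcal E$, then $Q(k\mathcal J)H\in\mathcal P_k$, because its $k$th derivative is $\prod(\frac d{dt}-\lambda_i)H=0$. Let $l:=\lfloor\delta k\rfloor$, and let $\tilde Q$ be the Taylor polynomial of $1/Q$ of degree $l$. Then
$$\tilde QQ=1+\sum_{l<j\le k+l}\rho_js^j,\qquad|\rho_j|\le(l+1)C_T^2T^{-j}.$$
Since $(\tilde QQ)(k\mathcal J)H\in\mathcal P_{k+l}$, (6) gives
$$\|\Pi_{k+l}H\|\le\sum_{j>l}|\rho_j|2^j\|H\|=e^{-\omega(k)}\|H\| .$$

**Part 2.** The two spaces have the same dimension, and $e^{at+bt^2}$ is bounded above and below. By (7), it suffices to show that
$$\Pi_k\,Q(k\mathcal J)\,e^{at+bt^2}\,(1-\Pi_k)\to0\quad\text{in norm}.$$
Passing to subsequences, we may assume that $a$ and $b$ converge. Write $e^{at+bt^2}=\sum_le_lt^l$. The operator equals
$$\sum_{j,l}Q_je_l\,\Pi_k(k\mathcal J)^jt^l(1-\Pi_k).$$
By (6), the terms have norm at most $|Q_j||e_l|2^j$. These bounds are dominated by a summable array that does not depend on $k$.

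Fix $j$ and $l$. The operator $(k\mathcal J)^jt^l$ raises degrees by at most $j+l$, so only indices $n=k+O(1)$ contribute. For such $n$, the Legendre recurrences give
$$t\,\ell_n=\tfrac12(\ell_{n+1}+\ell_{n-1}),\qquad k\mathcal J\ell_n=\tfrac12(\ell_{n+1}-\ell_{n-1})+\text{const},$$
up to $o(1)$ errors in the coefficients $\pm\frac12$. The integration constants produce polynomials of degree less than $j$, which $\Pi_k$ removes.

Consequently, for $i\ge1$ and $i'\ge0$, the matrix entry from $\ell_{k-i}$ to $\ell_{k+i'}$ converges to the coefficient of $\zeta^{i+i'}$ in $s(\zeta)^jt(\zeta)^l$, where
$$s(\zeta):=\tfrac12(\zeta-\zeta^{-1}),\qquad t(\zeta):=\tfrac12(\zeta+\zeta^{-1}).$$
By dominated convergence, the whole operator, indexed by $(i,i')$, converges in norm. Its limiting entries are the coefficients of positive powers of $\zeta$ in
$$\exp\{a(t-s)+b(t^2-s^2)\}=\exp(a\zeta^{-1}+b).$$
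All of these coefficients are zero. $\square$

### B.2 PROOF OF LEM. 4.4

Let $s_1,\dots,s_L$ be the singular values of the orthogonal projection from $\mathcal P_L(g)$ to $\mathcal P_L(f)$. By Andréief's identity,
$$\prod_is_i=\frac{\int\Delta(f(u))\Delta(g(u))\,d\nu^L}{\big(\int\Delta(f(u))^2d\nu^L\ \int\Delta(g(u))^2d\nu^L\big)^{1/2}} .$$
This is the Hellinger affinity between the probability measures $\Gamma_f\propto\Delta(f(u))^2\nu^L$ and $\Gamma_g\propto\Delta(g(u))^2\nu^L$.

Let $t_f,t_g$ be the increasing affine rescalings of $f,g$ onto $[-1,1]$. We use the classical fact that configurations $t\in[-1,1]^L$ with $\Delta(t)^2\ge2^{-L^2-o(L^2)}$ have empirical measures converging to the arcsine law (Saff & Totik, 1997, Ch. III). The norms of the monic Legendre polynomials give $\int\Delta(t_g(u))^2d\nu^L=2^{-L^2+o(L^2)}$.

Fix $u_0$ and $\epsilon>0$. By these two facts, outside an event of $\Gamma_g$-probability $e^{-cL^2}$, the fraction of points below $u_0$ is within $\epsilon$ of $\frac12+\frac1\pi\arcsin t_g(u_0)$. The same holds for $f$.

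Since $f$ is not affine in $g$, some $u_0$ has $t_f(u_0)\ne t_g(u_0)$. Hence there is an event $\Omega$ with $\Gamma_g(\Omega^c)\le e^{-cL^2}$ and $\Gamma_f(\Omega)\le e^{-cL^2}$. Applying Cauchy–Schwarz on $\Omega$ and on $\Omega^c$ gives $\prod s_i\le e^{-2c_0L^2}$ for some $c_0>0$ and all large $L$.

By Lem. 4.1, every $s_i\ge e^{-CL}$. So at least $c_0L/C$ of the $s_i$ are at most $e^{-c_0L}$. For $\delta:=c_0/(2C)$, a dimension count shows that the span of the corresponding singular vectors meets $\mathcal P_{(1-\delta)L}(g)$ nontrivially. Any unit vector in the intersection has the required property. $\square$

### B.3 PROOF OF THM. 4.5

Fix $M>0$. By (4), Lem. 4.1, Markov's inequality and Cauchy–Schwarz, there are $A<\infty$ and $\epsilon_K\to0$ such that the sets
$$\mathcal G_K:=\big\{N\le AK,\ \max\{|k-K|,\|z\|_\infty,\|w\|_\infty\}\le\epsilon_KK\big\}$$
satisfy, for large $K$,
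$$\int_{\mathcal G_K^c}(1+\|R_{z,w}\|)\,d\pi_K\le e^{-MK}.\tag{8}$$

Lem. 4.3 holds along every sequence of nodes from $\mathcal G_K$, and hence uniformly on these sets. We apply it to $\mathcal E_w$ in the coordinate $t_g$, and to $\mathcal E_z$ in the coordinate $t_f$. In either coordinate, the Lebesgue and $\nu$ norms are equivalent.

Let $\Lambda_K:=\sup_{\mathcal G_K}(1+\|R_{z,w}\|)$, which is $e^{O(K)}$. Prop. 4.2, (2), (8) and Lem. 4.3(1) give, for large $K$,
$$|\theta_K-\theta|\le\Lambda_K\,\mathrm{dist}(F,\mathcal P_{K/2}(g))\,\mathrm{dist}(G,\mathcal P_{K/2}(f))+2e^{-MK}\|F\|\|G\|.\tag{9}$$

**Part 1.** Here $t_f=t_g$. By Lem. 4.3(2), on $\mathcal G_K$ the spaces $\mathcal E_w$ and $\mathcal E_z$ are within $o(1)$ of $\varphi_1\mathcal P_k(g)$ and $\varphi_2\mathcal P_k(g)$. The positive weights $\varphi_1,\varphi_2$ are uniformly bounded above and below. For every $p\in\mathcal P_k(g)$,
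$$\langle\varphi_1p,\varphi_2p\rangle\ge c\,\|\varphi_1p\|\,\|\varphi_2p\| .$$
So for large $K$, every unit vector of $\mathcal E_w$ has an orthogonal projection onto $\mathcal E_z$ of norm at least $c/2$.

For any $H$, the vectors $R_{z,w}H$ and $H$ have the same orthogonal projection onto $\mathcal E_z$. Thus $\|R_{z,w}\|\le2/c$, and $\Lambda_K=O(1)$. Both claims now follow from (9), by the density of polynomials and by Jackson's theorem.

**Part 3.** An outcome bridge makes $F$ an entire function of $g$, so the first distance in (9) is $e^{-\omega(K)}$. Since $M$ is arbitrary, $|\theta_K-\theta|\le e^{-\omega(K)}\|G\|$. In the same way, a treatment bridge gives $|\theta_K-\theta|\le e^{-\omega(K)}\|F\|$.

**Part 2.** Now $\pi_K$ does not depend on $(m,r)$. So $\theta_K(m,r)=\langle R_KF,G\rangle$ is a bilinear form, where $R_K:=\int R_{z,w}\,d\pi_K$.

Apply Lem. 4.4 with $L:=\lfloor(1+\delta/2)K\rfloor$. It gives a unit vector $a_K\in\mathcal P_{(1-\delta/2)K}(g)$ whose projection $b_K$ onto $\mathcal P_L(f)$ satisfies $\|b_K\|\le e^{-cK}$. On $\mathcal G_K$, Lem. 4.3(1) has two consequences.

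- The vector $a_K$ is within $e^{-\omega(K)}$ of $\mathcal E_w$.
- The vector $a_K-b_K$ is orthogonal to $\mathcal P_L(f)$, so its projection onto $\mathcal E_z$ has norm $e^{-\omega(K)}$.

Since $\Lambda_K=e^{O(K)}$, these facts and (8) give $R_Ka_K=a_K+o(1)$ and $R_K(a_K-b_K)=o(1)$. Subtracting, $R_Kb_K=a_K+o(1)$. In particular $b_K\neq0$, and for large $K$,
$$\langle R_Kb_K,a_K\rangle/\|b_K\|\ge e^{cK}/2 .$$

Define
$$m_K:=e^{-g^2/2}\,b_K/\|b_K\|,\qquad r_K:=e^{-f^2/2}a_K-\int e^{-f^2/2}a_K\,\mu\,du .$$
The function $r\equiv1$ has a treatment bridge, so $\theta_K(m_K,1)=O(1)$ by the proof of part 3. Therefore $\theta_K(m_K,r_K)\ge e^{cK}/3$ for all $K\ge K_0$. A polynomial of degree $O(K)$ and unit $L^2$ norm is uniformly $O(K)$. By Markov's polynomial inequality, the $j$th derivatives of $m_K$ and $r_K$ are then $O(K^{2j+1})$.

Let $\xi_K,\xi_K'$ be independent and uniform on $[-1,1]$, and put
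$$\tilde m:=\sum_{K\ge K_0}e^{-\sqrt K}\xi_Km_K,\qquad\tilde r:=\sum_{K\ge K_0}e^{-\sqrt K}\xi_K'r_K .$$
These series converge in $C^\infty$ with deterministic bounds, and $\int\tilde r\mu=0$.

Condition on all the variables except $\xi_K$ and $\xi_K'$. Then
$$\theta_K(m+\eta\tilde m,r+\eta\tilde r)=\xi_K(d_1\xi_K'+d_2)+d_3\xi_K'+d_4,\qquad d_1\ge\eta^2e^{cK-2\sqrt K}/3 .$$
Except with probability $K^{-2}$, we have $|d_1\xi_K'+d_2|\ge K^{-2}d_1$. Given this, except with probability $K^{-2}$, the whole expression is at least $K^{-4}d_1$ in absolute value. By the Borel–Cantelli lemma, almost surely $|\theta_K|\ge e^{cK/2}$ for all large $K$. $\square$

## C PROOF OF THM. 4.8

**Part 1.** Let $\mathbf M$ be the $K\times K$ table of bin probabilities given $x$. Integrate (3) over the bins and use Steps 2 and 3 of Appx. A.2. This gives
$$\det\mathbf M=c_K^{-2}D_K\,\mathcal I_Z\,\mathcal I_W\,e^{O(K)},$$
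where $\mathcal I_W$ is the integral of $\Delta(w)\prod\phi(w_j)$ with one node in each bin, and $\mathcal I_Z$ is defined likewise. The same formula holds for each minor of order $K-1$, with one bin omitted for each proxy.

To restore an omitted bin, restrict its node to a subinterval of length $c/K$ that lies in a fixed bounded set and is at distance at least $c/K$ from the other bins. This shows that the integral is multiplied by at least $(c'/K)^K$. Also $c_K/c_{K-1}=(K-1)!$ and $D_{K-1}/D_K=e^{O(K)}$. Cramer's rule therefore gives
$$\|\mathbf M^{-1}\|\le K^{4K}e^{O(K)}\le n^{1/5+o(1)} .$$

By Hoeffding's inequality, with probability $1-O(1/n)$ all the empirical frequencies are within $n^{-1/2}\log n$ of their population values. On this event the empirical table is invertible, and
$$|\hat\theta-\theta_K|\le K^{O(1)}\|\mathbf M^{-1}\|^2n^{-1/2}\log n\le n^{-1/10+o(1)} .$$

**Part 2.** Combine part 1 with Thm. 4.5(1).

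**Part 3.** Fix an integer $d>\max(\beta,\beta')+2$, and let $L:=\lceil3\log n/\log\log n\rceil$. Define
$$\psi(\cos\tau):=\sin(L\tau)\sin^{2d}\tau,\qquad\tau\in[0,\pi].$$
Then $\int\psi^2du\ge c$. By orthogonality of sines, $\int\psi(u)u^jdu=0$ for $j<L':=L-2d-1$. Each derivative in $u$ costs at most one factor of $L$ and two powers of $\sin\tau$. By interpolation, $\|\psi\|_{C^\beta}=O(L^\beta)$, and similarly for $\beta'$.

For a small fixed $\epsilon>0$, consider two models with $pr(X=x)=\frac12$ and
$$m=\tfrac12+\epsilon L^{-\beta}\psi,\qquad r_\pm=1\pm\epsilon L^{-\beta'}\psi .$$
At the other treatment level, let $Y$ be a fair coin. Given $(U,X,Y)$, let $Z,W$ be independent $\mathcal N(U,1)$. Both models lie in the Hölder balls, and their values of $\theta$ differ by at least $cL^{-\beta-\beta'}$.

The models differ only on $\{X\ne x\}$, where $U$ has sub-density $(r_\pm-\frac12)\mu$. By Cauchy–Schwarz with respect to $\phi(z)\phi(w)$, the TV distance between their observed laws is at most a constant times
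$$\Big(\iint\psi(u)\psi(u')e^{2uu'}du\,du'\Big)^{1/2}\le C\Big(\sum_{j\ge L'}\frac{2^j}{j!}\Big)^{1/2}=n^{-3/2+o(1)} .$$
The laws of the $n$ observations are therefore at TV distance $o(1)$. By Le Cam's two-point lemma, every estimator has mean absolute error at least $c'L^{-\beta-\beta'}$ in one of the two models. $\square$
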